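\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\I}{\mathbb{I}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\oP}{o_{\mathbb{P}}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\begin{center}
{\LARGE A short proof of the uniform central limit theorem for poverty measures with relative poverty lines}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}\textbf{Abstract}\end{center}
Seck and Lo stated a functional central limit theorem for rank-weighted poverty measures whose poverty line is estimated from the sample. As printed, the statement is false: its covariance omits cross terms, and its index class is too large. We correct it and give a short proof. Slicing the deprivation function into level sets reduces the problem to Donsker's classical theorem for the empirical distribution function. We obtain finite-dimensional convergence on the whole index class, and uniform convergence on every subfamily that satisfies three boundedness and equicontinuity conditions. Examples show that none of the three can be removed.

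\medskip
\textit{\textbf{AMS Classification}}: 60F17, 62G20, 62G30, 62P20.

\section{Introduction}

Consider a population whose incomes are described by a positive random variable $Y$ with continuous distribution function $G$, and call poor those who fall below a line $z>0$. Seck and Lo \cite{SL} measure aggregate poverty by
\begin{equation}\label{J}
J(w,f)=\int_0^z w(G(y),G(z))\,f(y,z)\,dG(y).
\end{equation}
Here $f(y,t)$ is the deprivation attached to an income $y$ when the line is $t$, and $w(u,v)$ is the weight of the rank $u$ when a proportion $v$ of the population is poor. Table \ref{tab} recalls the standard choices.

\begin{table}[htbp]
\[
\begin{array}{ccc}
\hline
\text{Index} & w(u,v),\ u\le v & f(y,t),\ y\le t\\
\hline
\text{Foster--Greer--Thorbecke} & 1 & (1-y/t)^{\beta}\\
\text{Sen} & 2(1-u/v) & 1-y/t\\
\text{Shorrocks} & 2(1-u) & 1-y/t\\
\text{Kakwani} & (k+1)(1-u/v)^k & 1-y/t\\
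\hline
\end{array}
\]
\caption{Some indices of the form \eqref{J}.}\label{tab}
\end{table}

A relative line, such as half the median, has to be estimated together with $G$. The main result of \cite{SL} (Theorem 2.1 there) asserts that the plug-in estimator of $J(w,f)$ is then asymptotically Gaussian, uniformly over all smooth monotone pairs $(w,f)$. Our aim is a simple proof of this result. \emph{It cannot be proved exactly as printed, because it is false in that form.} The covariance is wrong even for a single index and a fixed line, and the process is unbounded on the full class. We prove the theorem with the correct covariance, on the full class for finite-dimensional distributions, and uniformly on the subfamilies that we call regular.

Relative lines were studied by Preston \cite{P} and Zheng \cite{Z97,Z01}, and rank-weighted indices by Barrett and Donald \cite{BD}. For a non-random line, Lo and Sall \cite{LS} obtained a uniform representation by a functional empirical process and a residual process. They assume that the partial derivatives of the weights are equicontinuous, a condition close to ours. The recent finite-dimensional account of their method in \cite{LKD} treats the residual process by the Bahadur--Kiefer theorem. For the Sen and Shorrocks indices with a fixed line, $U$-statistics give another route \cite{SSK}. The only argument we know for an estimated line and a general class of pairs $(w,f)$ is that of \cite{SL}. It combines a Taylor expansion of the sample sum, the bracketing entropy of monotone functions, a lemma on empirical processes at estimated functions, and the functional delta method.

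We need none of these four steps. We write the deprivation function as a mixture of indicators of intervals. For each interval the estimator is a Riemann sum of $w$, in which ranks enter only through the endpoint. One inequality then linearizes the estimator for all $(w,f)$ at once, and the continuous mapping theorem finishes the proof. Two ideas are borrowed. Working with the integral of the weight is a classical device for $L$-statistics; see Boos \cite{B}. Differentiating in an estimated parameter only at the population level is also classical; see Randles \cite{R}.

Section 2 states the results. Section 3 shows why the corrections are needed, and Section 4 treats the indices of Table \ref{tab}. The theorem is proved in the Appendix.

\section{The estimator and its asymptotic behavior}

Take independent copies $Y_1,\dots,Y_n$ of $Y$, with order statistics $Y_{j,n}$ and empirical distribution function $G_n$. As in \cite{SL}, the line is estimated by a statistic $\hat z$ satisfying
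\[
(R)\qquad \sqrt n(\hat z-z)=\xi_n+\oP(1),\qquad \xi_n=\frac1{\sqrt n}\sum_{j=1}^n\zeta(Y_j),
\]
where $\zeta(Y)$ is centered and square integrable. A fixed line corresponds to $\zeta=0$, and a fraction $\kappa$ of the mean to $\zeta(y)=\kappa(y-\mathbb EY)$. The limit involves the value $g(z)$ of the density of $Y$. Throughout, this means that $G$ is differentiable at $z$ and $g(z)=G'(z)$.

Put $p=G(z)$ and $\hat p=G_n(\hat z)$. Almost surely there are no ties, so the estimator of \cite{SL} and its normalized error are
\[
\hat J_n(w,f)=\frac1n\sum_{j=1}^n w\Big(\frac jn,\hat p\Big)f(Y_{j,n},\hat z)\,\I(Y_{j,n}\le\hat z),
\qquad X_n=\sqrt n\,(\hat J_n-J).
\]
Let $\mathcal W$ and $\mathcal F$ be the classes of non-negative functions, on $[0,1]^2$ and $\mathbb R_+^2$ respectively, that are continuously differentiable and non-increasing in the first argument. These are the classes of \cite{SL} under assumption (A.1) of that paper. We write $\partial_1,\partial_2$ for the partial derivatives. Weak convergence and $\oP$ are understood with outer probabilities \cite{VW}, and the measurability assumption (A.2) of \cite{SL} will not be needed.

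We call a family $\C\subset\mathcal W\times\mathcal F$ \emph{regular} if the following conditions hold.
\begin{itemize}
\item[(U.1)] There are $M<\infty$ and $\eta\in(0,z)$ such that, for all $(w,f)\in\C$, the functions $|w|$, $|\partial_2w|$, $|f|$, $|\partial_2f|$ are bounded by $M$ on the rectangles
\[
\{(u,v)\in[0,1]^2:|v-p|\le\eta\}\quad\text{and}\quad[0,z+\eta]\times[z-\eta,z+\eta].
\]
\item[(U.2)] The functions $w(\cdot,p)$ are equicontinuous on $[0,1]$, and the functions $f(\cdot,z)$ are equicontinuous at the single point $z$.
\item[(U.3)] As $(v,t)\to(p,z)$, uniformly on $\C$,
\[
\int_0^z\Big\{|\partial_2w(G(y),v)-\partial_2w(G(y),p)|+|\partial_2f(y,t)-\partial_2f(y,z)|\Big\}\,dG(y)\to0 .
\]
\end{itemize}
Every finite family is regular. So is every family that is relatively compact for the $C^1$ norms on the two rectangles, by the Arzel\`a--Ascoli theorem. Regularity is weaker than compactness, since it requires no common bound on $\partial_1w$ or $\partial_1f$. As $J$ and $\hat J_n$ are bilinear in $(w,f)$, \emph{we take $M=1$ in the proofs}.

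We first record how the population index reacts to a change of line. Define
\begin{align*}
\Phi(v,t)&=\int_0^t w(G(y),v)f(y,t)\,dG(y),\qquad\text{so that }J(w,f)=\Phi(p,z),\\
b&=\int_0^z\partial_2w(G(y),p)\,f(y,z)\,dG(y),\\
c&=\int_0^z w(G(y),p)\,\partial_2f(y,z)\,dG(y)+g(z)w(p,p)f(z,z).
\end{align*}

\begin{proposition}\label{prop}
Uniformly on a regular family, as $(v,t)\to(p,z)$,
\[
\Phi(v,t)-\Phi(p,z)=b(v-p)+c(t-z)+o(|v-p|+|t-z|).
\]
\end{proposition}

\noindent\textbf{Proof.} The left side equals
\begin{multline*}
\int_0^z[w(G(y),v)-w(G(y),p)]f(y,z)\,dG(y)\\
+\int_0^z w(G(y),v)[f(y,t)-f(y,z)]\,dG(y)+\int_z^t w(G(y),v)f(y,t)\,dG(y).
\end{multline*}
In the second integral, replacing $v$ by $p$ costs at most $|v-p||t-z|$. Write each bracket as the integral of a derivative. By (U.3), the first two integrals then give $b(v-p)$ and the first term of $c(t-z)$, with the stated error. In the third, the integrand tends uniformly to $w(p,p)f(z,z)$ by (U.1) and (U.2), while $G(t)-G(z)=g(z)(t-z)+o(|t-z|)$. \hfill$\square$

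\medskip
For each pair $(w,f)$, put $a=c+g(z)b$ and
\begin{align*}
h(y)&=w(G(y),p)f(y,z)\,\I(y\le z),\\
\ell(y)&=\int_0^z\partial_1w(G(x),p)f(x,z)\,\I(y\le x)\,dG(x)+b\,\I(y\le z),\\
\psi_{w,f}&=h+\ell+a\zeta .
\end{align*}

\begin{theorem}\label{thm}
Let $G$ be continuous, with derivative $g(z)$ at $z$, and assume $(R)$. For every regular family $\C$,
\begin{equation}\label{lin}
\sup_{(w,f)\in\C}\Big|X_n(w,f)-\frac1{\sqrt n}\sum_{j=1}^n\big[\psi_{w,f}(Y_j)-\mathbb E\psi_{w,f}(Y)\big]\Big|=\oP(1),
\end{equation}
and $X_n$ converges weakly in $l^\infty(\C)$ to a tight centered Gaussian process with covariance
\begin{equation}\label{Gamma}
\Gamma[(w,f);(\tilde w,\tilde f)]=\cov\big(\psi_{w,f}(Y),\psi_{\tilde w,\tilde f}(Y)\big).
\end{equation}
In particular, the finite-dimensional distributions of $X_n$ converge on the whole of $\mathcal W\times\mathcal F$, with no further condition.
\end{theorem}

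By (U.1), $X_n$ is bounded on $\C$ on the event $\{|\hat z-z|\le\eta,\ |\hat p-p|\le\eta\}$, whose probability tends to one. We work on this event and set $X_n=0$ outside it.

\medskip
\noindent\textbf{Remark 1.} With tildes for the quantities attached to $(\tilde w,\tilde f)$, and covariances taken under $G$, formula \eqref{Gamma} reads
\begin{align*}
\Gamma={}&\cov(h,\tilde h)+\cov(\ell,\tilde\ell)+\tilde a\cov(h,\zeta)+a\cov(\tilde h,\zeta)+a\tilde a\Var\zeta\\
&+\cov(\ell,\tilde h+\tilde a\zeta)+\cov(\tilde\ell,h+a\zeta).
\end{align*}
The first line is the formula of \cite{SL}, up to two slips there: $\tilde a$ is not distinguished from $a$, and $G(x)$ and $G(y)$ are interchanged in the two mixed terms of $\cov(\ell,\tilde\ell)$. The second line is missing from \cite{SL}. It vanishes for additively decomposable indices, since $w\equiv1$ gives $\ell=0$.

\medskip
\noindent\textbf{Remark 2.} The constant $a$ is derived in \cite{SL} under the condition $f(z,z)=0$, and in that case it agrees with ours. We do not impose this condition, so the headcount ratio $w=f=1$ is included.

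\medskip
The proof, given in the Appendix, starts from the decomposition
\begin{equation}\label{split}
X_n=\sqrt n\,[\hat J_n-\Phi(\hat p,\hat z)]+\sqrt n\,[\Phi(\hat p,\hat z)-\Phi(p,z)].
\end{equation}
Slicing handles the first term, and Proposition \ref{prop} the second.

\section{Counterexamples}

In this section $Y$ is uniform on $(0,2)$, $z=1$ and $f_0(y,t)=(t-y)_+^2$. The line is fixed, except in Example 4. All pairs belong to $\mathcal W\times\mathcal F$ and satisfy $f(z,z)=0$, and all families are countable. The assumptions of \cite{SL} therefore hold. Each of Examples 2--4 violates exactly one of (U.1)--(U.3).

\medskip
\noindent\textbf{Example 1: the covariance.} Take $w(u,v)=(1-2u)_+^2$ and $f=f_0$. Then $h(y)=(1-y)_+^4$ and $\ell=-h/2$. The limiting variance is $\Var(h+\ell)=\frac14\Var h$. The formula of \cite{SL} gives $\Var h+\Var\ell=\frac54\Var h$, which is five times too large.

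\medskip
\noindent\textbf{Example 2: condition (U.1).} Take the constant weights $m=1,2,\dots$ and $f=f_0$. We have $X_n(m,f_0)=mX_n(1,f_0)$, and $X_n(1,f_0)\ne0$ almost surely. So $X_n$ is unbounded on this family, and hence on $\mathcal W\times\mathcal F$.

\medskip
\noindent\textbf{Example 3: condition (U.2).} Let $\phi$ be smooth and non-increasing, equal to $1$ on $(-\infty,0]$ and to $0$ on $[\frac14,\infty)$. Put $w_m(u,v)=\phi(m(u-\frac14))$ and $f_m(y,t)=\phi(m(y-\frac12))$ for $m\ge1$. If $4$ divides $n$, bounded convergence gives
\[
\lim_{m\to\infty}X_n(w_m,f_m)=\min\big\{0,\sqrt n\,[G_n(\tfrac12)-\tfrac14]\big\}.
\]
Suppose that $X_n$ converged weakly on this family to a Gaussian process $X$. The functionals $\limsup_m$ and $\liminf_m$ are continuous on $l^\infty$. So $\lim_mX(w_m,f_m)$ would exist almost surely, with the law of $\min(0,N)$ for a non-degenerate normal variable $N$. This is impossible, since a limit of Gaussian variables is Gaussian. Thus bounding $w$ and $f$ by $1$ does not repair the original statement.

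\medskip
\noindent\textbf{Example 4: condition (U.3).} Let $\hat z$ be the sample mean and $w\equiv1$. Take $f_0$ together with
\[
f_m(y,t)=\Big[1+\frac{1-\cos(m(t-1))}{m}\Big]f_0(y,t),\qquad m\ge1 .
\]
These functions and their first derivatives are uniformly bounded on compact sets, and
\[
X_n(1,f_m)-X_n(1,f_0)=\frac{\sqrt n}{m}\Big(1-\cos\frac{m\xi_n}{\sqrt n}\Big)\hat J_n(1,f_0).
\]
For fixed $m$ this is $\oP(1)$. A weak limit in $l^\infty$ would therefore have all its coordinates equal, and the supremum over $m$ would be $\oP(1)$ as well. But along $n=m^2$ the right side converges in law to $(1-\cos\xi)/6$, where $\xi\sim N(0,\frac13)$. Thus bounding the derivatives does not repair the statement either.

\section{Application to the usual indices}

Some formulas of Table \ref{tab} are singular at $v=0$ or $t=0$, or change sign, so they do not literally belong to $\mathcal W$ or $\mathcal F$. Our proofs, however, use $w$ and $f$ only on the rectangles of (U.1), and the only sign condition they use is $f(y,t)\ge0$ for $y\le t$.

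Suppose that $p>0$ and take $\eta<\min(p,z)$. For $\beta\ge1$, extend $x^\beta$ to an odd function on $\mathbb R$; this changes neither $J$ nor $\hat J_n$. For $\beta$ in a bounded interval $[1,A]$ and $x$ in a bounded set, the derivatives $\beta|x|^{\beta-1}$ are uniformly bounded, and they are equicontinuous away from $0$. The first property gives (U.1) and (U.2). Together they give (U.3), because the $G$-measure of the set where $|y-z|\le\varepsilon$ or $|G(y)-p|\le\varepsilon$ tends to $0$ with $\varepsilon$.

Theorem \ref{thm} therefore holds jointly for all the indices of Table \ref{tab}, uniformly in $\beta\in\{0\}\cup[1,A]$ and $k\in[1,A]$. Tests based on these indices should use the covariance \eqref{Gamma}. The Watts function $\log(t/y)$ is unbounded near $y=0$; it lies outside $\mathcal F$ and is not covered.

\section*{Appendix: Proof of Theorem \ref{thm}}

Let $\alpha_n=\sqrt n(G_n-G)$, and let $\mathbb D$ be the space of bounded Borel functions on $\mathbb R_+$ with the supremum norm $\|\cdot\|$. We use Donsker's theorem \cite[Theorem 19.3]{V} in the following form.
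\begin{quote}
The pair $(\alpha_n,\xi_n)$ converges weakly in $\mathbb D\times\mathbb R$ to a tight limit $(B\circ G,\xi)$, where $B$ is a Brownian bridge with continuous paths.
\end{quote}
The coordinate $\xi_n$ may be adjoined because each coordinate is asymptotically tight and the joint marginals converge by the multivariate central limit theorem \cite[Lemma 1.4.3 and Theorem 1.5.4]{VW}.

The modulus $m_n(\delta)=\sup\{|\alpha_n(x)-\alpha_n(y)|:|G(x)-G(y)|\le\delta\}$ is non-decreasing in $\delta$. For fixed $\delta$ it converges in law to the same modulus of $B\circ G$, which tends to $0$ with $\delta$. Hence
\begin{equation}\label{mod}
\|\alpha_n\|=O_{\mathbb P}(1),\qquad m_n(\delta_n)=\oP(1)\ \text{ whenever }\ \delta_n=\oP(1).
\end{equation}
In particular,
\begin{equation}\label{phat}
\sqrt n(\hat p-p)=\alpha_n(\hat z)+\sqrt n\,[G(\hat z)-G(z)]=\alpha_n(z)+g(z)\xi_n+\oP(1).
\end{equation}

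\subsection*{Part I: slicing}

On $(0,\infty)$, the functions $q(y)=f(y,z)\I(y\le z)$ and $\hat q(y)=f(y,\hat z)\I(y\le\hat z)$ are non-increasing and left-continuous, with values in $[0,1]$. For $0<s\le1$, their level sets $\{q\ge s\}$ and $\{\hat q\ge s\}$ are therefore intervals $(0,y_s]$ and $(0,\hat y_s]$, with endpoint $0$ when they are empty. Thus
\begin{equation}\label{cake}
q(y)=\int_0^1\I(y\le y_s)\,ds,\qquad \hat q(y)=\int_0^1\I(y\le\hat y_s)\,ds .
\end{equation}
Insert the second formula into the definitions of $\hat J_n$ and $\Phi$, and substitute $u=G(y)$:
\[
\hat J_n=\int_0^1\frac1n\sum_{j\le nG_n(\hat y_s)}w\Big(\frac jn,\hat p\Big)\,ds,
\qquad
\Phi(\hat p,\hat z)=\int_0^1\int_0^{G(\hat y_s)}w(u,\hat p)\,du\,ds .
\]
Since $w(\cdot,\hat p)$ is monotone and $|w|\le1$, the Riemann sum differs from $\int_0^{G_n(\hat y_s)}w(u,\hat p)\,du$ by at most $2/n$. Subtracting, we get
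\begin{equation}\label{key}
\Big|\sqrt n\,[\hat J_n-\Phi(\hat p,\hat z)]-\int_0^1D_n(s)\,ds\Big|\le\frac2{\sqrt n},
\qquad D_n(s)=\sqrt n\int_{G(\hat y_s)}^{G_n(\hat y_s)}w(u,\hat p)\,du .
\end{equation}
By the mean value theorem for integrals, $D_n(s)=w(u_s,\hat p)\,\alpha_n(\hat y_s)$ for some $u_s$ within $\|G_n-G\|$ of $G(\hat y_s)$.

\subsection*{Part II: linearization}

Compute in two ways the $dG\otimes ds$ measure of the region between the graphs of $\hat q$ and $q$. With (U.1), this gives
\[
\int_0^1|G(\hat y_s)-G(y_s)|\,ds=\int|\hat q-q|\,dG\le|\hat z-z|+|G(\hat z)-G(z)|=:\delta_n^2 .
\]
By Markov's inequality, $|G(\hat y_s)-G(y_s)|\le\delta_n$ outside a set of $s$ of measure at most $\delta_n$. Let $\omega$ be the common modulus of continuity of the functions $w(\cdot,p)$, so that $\omega(0+)=0$ by (U.2). Then
\begin{multline}\label{bound}
\int_0^1\big|D_n(s)-w(G(y_s),p)\,\alpha_n(y_s)\big|\,ds\\
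\le m_n(\delta_n)+\|\alpha_n\|\Big\{|\hat p-p|+\omega\big(\delta_n+\|G_n-G\|\big)+2\delta_n\Big\}.
\end{multline}
Indeed, off the exceptional set the first three terms pay for replacing $\hat y_s$ by $y_s$, $\hat p$ by $p$, and $u_s$ by $G(y_s)$. On that set the integrand is at most $2\|\alpha_n\|$.

The right side of \eqref{bound} does not depend on $(w,f)$, and it is $\oP(1)$ by \eqref{mod} and \eqref{phat}. With \eqref{key}, this linearizes the first term of \eqref{split}. By Proposition \ref{prop}, $(R)$ and \eqref{phat}, the second term is $b\,\alpha_n(z)+a\xi_n+\oP(1)$, uniformly on $\C$. Therefore
\begin{equation}\label{L}
\sup_{\C}|X_n-L(\alpha_n,\xi_n)|=\oP(1),
\end{equation}
where, for $\varphi\in\mathbb D$ and $r\in\mathbb R$,
\[
L(\varphi,r)(w,f)=\int_0^1w(G(y_s),p)\,\varphi(y_s)\,ds+b\,\varphi(z)+ar .
\]

\subsection*{Part III: the limit}

The map $L:\mathbb D\times\mathbb R\to l^\infty(\C)$ is non-random and linear, and $\sup_\C|L(\varphi,r)|\le2\|\varphi\|+(1+2g(z))|r|$. By the continuous mapping theorem and \eqref{L}, $X_n$ converges weakly in $l^\infty(\C)$ to the tight process $L(B\circ G,\xi)$.

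It remains to identify its law. For $y>0$,
\[
w(G(y_s),p)\,\I(y\le y_s)=w(G(y),p)\,\I(y\le y_s)+\int_y^\infty\partial_1w(G(x),p)\,\I(x\le y_s)\,dG(x).
\]
Integrating in $s$ and using \eqref{cake}, we find $L(\I(y\le\cdot\,),\zeta(y))(w,f)=\psi_{w,f}(y)$. By linearity and Fubini's theorem,
\[
L(\alpha_n,\xi_n)(w,f)=\frac1{\sqrt n}\sum_{j=1}^n\big[\psi_{w,f}(Y_j)-\mathbb E\psi_{w,f}(Y)\big].
\]
So \eqref{L} is \eqref{lin}. Each $\psi_{w,f}(Y)$ is square integrable, and the multivariate central limit theorem shows that the limit is centered Gaussian with covariance \eqref{Gamma}. The last assertion of the theorem follows because finite families are regular. \hfill$\square$

\end{document}
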